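# The Critical Radio Range for Sensor Network Localization with Out-of-Range Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The wireless sensor network localization problem prescribes the distances between nodes within the radio range $R$ and requires all other distances to exceed $R$. We determine how much these inequalities lower the range needed for a unique solution. The $N$ nodes are independent and uniform in the unit square, distances are exact, at least three nodes are anchors, and a positive fraction are sensors. As $N\to\infty$, uniqueness sets in at $\pi NR^2=\log N+\frac53\log\log N+O(1)$, with an explicit Gumbel limit law. The coefficient $\frac53$ lies strictly between the values $1$ and $3$ at which all sensors acquire two and three neighbours; without the inequalities, three neighbours are necessary. If the sensors are also constrained to the square, the coefficient falls to $1$, but the limit law still differs from that of the minimum degree. In both models, with probability tending to one, polynomially many operations in real arithmetic recover the network at every range at which it is unique.

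**Keywords** Sensor network localization · Convex inclusion problem · Unit ball global rigidity · Random geometric graph · Sharp threshold

**Mathematics Subject Classification** Primary 60D05, 52C25 · Secondary 90C26

## 1 Introduction

We study the wireless sensor network localization problem in the plane. Among the nodes $s_1,\dots,s_N\in\mathbb R^2$, the first $n$ are sensors, whose positions are unknown, and the other $m:=N-n$ are anchors, whose positions are known. Let $d_{ij}:=\|s_i-s_j\|$, and let $R>0$ be the radio range. One seeks $x=(x_1,\dots,x_N)$, with $x_i=s_i$ for $i>n$, such that

$$\|x_i-x_j\|=d_{ij}\quad\text{whenever } d_{ij}\le R,\tag{1.1}$$

$$\|x_i-x_j\|>R\quad\text{whenever } d_{ij}>R.\tag{1.2}$$

We call (1.1)–(1.2) the *full model*, and (1.1) alone the *relaxed model*. The full model is NP-hard [3], and much of the literature treats the relaxed one.

Hu, Li, Wang, Yang and Zhu [7], continuing [8], wrote both models as convex inclusions and solved them by linearized proximal algorithms. With nodes drawn uniformly from $\Omega:=[-\frac12,\frac12]^2$, their solvers for the full model became accurate at a smaller radio range than the other methods tested [7, Figure 4]. This suggests a question about the models themselves: *by how much do the inequalities (1.2) lower the range at which the data determine a random network?*

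We answer it for $N\to\infty$ under the following assumptions.

(A) The nodes are independent and uniformly distributed in $\Omega$.

(B) $m\ge3$ and $n/N\to\rho\in(0,1]$.

The relevant ranges $R(\gamma,t)$ are defined by

$$\pi NR(\gamma,t)^2=\log N+\gamma\log\log N+t.\tag{1.3}$$

Earlier results on random networks concern the relaxed model.

- Aspnes et al. [2] obtained uniqueness by trilateration when $NR^2$ exceeds a large multiple of $\log N$; see also [1,17].
- Every 6-connected graph is generically globally rigid [9]. Together with Penrose's connectivity theorem [14], this gives uniqueness for $\gamma>9$; see [10].
- All sensors acquire two neighbours at $\gamma=1$ and three at $\gamma=3$ [14,15]. Two are necessary in the full model and three in the relaxed model. Hence no criterion for the relaxed model, even an exact one such as [11], can reach below $\gamma=3$.

It is well known that (1.2) can exclude the reflection of a sensor in the line through two of its neighbours, and several algorithms exploit this [5,12,13]. The closest theoretical work is that of Garamvölgyi and Jordán [6], who introduced the corresponding notion of *unit ball global rigidity* and proved deterministic structural results. We know of no earlier determination of its threshold in a random network.

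Under (A) and (B), we prove the following.

- The full model becomes uniquely solvable at $\gamma=\frac53$, with an explicit limit law. The inequalities thus recover asymptotically two thirds of the gap between the two minimum-degree thresholds.
- The *boxed model*, which adds the linear constraints $x_i\in\Omega$ to the full model, becomes uniquely solvable at $\gamma=1$. With probability bounded away from zero, this happens strictly after every sensor has two neighbours.
- With probability tending to one, trilateration followed by mirror tests solves either model at every range at which its solution is unique.

The fraction $\frac53$ comes from sensors next to the boundary whose two neighbours span a line at an angle of order $(\log N)^{-1/3}$ to the boundary. The mirror image of such a sensor can lie outside $\Omega$, where its radio disc covers almost no new part of $\Omega$. Counting these reflections (Lemma 1) is the main new step. The tiling and small-cluster estimates that exclude all other ambiguities follow the pattern of [4,14,15].

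Section 2 states the algorithm and the theorems, and section 3 proves them. Section 4 draws a consequence for the algorithm of [7]. The tiling argument is placed in the appendix.

## 2 An algorithm and the threshold results

### 2.1 Notation

We write $\mathbf B(u,r)$ for the closed disc of radius $r$ about $u$, and $|D|$ for the area of $D$. An event holds *w.h.p.* if its probability tends to one, and $a\sim b$ means $a/b\to1$. Nodes are identified with their true positions, and two nodes are *neighbours* if their distance is at most $R$. We discard the null event that three nodes are collinear or that a node lies on $\partial\Omega$.

The solution sets of the three models satisfy

$$\mathcal S_{\rm rel}(R)\supseteq\mathcal S_{\rm full}(R)\supseteq\mathcal S_{\rm box}(R)\ni s:=(s_1,\dots,s_N).$$

If $R<R'$, the constraint (1.1) or (1.2) on a pair at range $R'$ implies the constraint on that pair at range $R$. These sets therefore shrink as $R$ grows. Put

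$$R_{\rm full}:=\inf\{R:\mathcal S_{\rm full}(R)=\{s\}\},\qquad R_{\rm box}:=\inf\{R:\mathcal S_{\rm box}(R)=\{s\}\},$$

and let $T_k$ be the least range at which every sensor has at least $k$ neighbours.

**Definition 1** A sensor $u$ is said to be

(a) *loose* if it has at most one neighbour;

(b) *flippable* if it has exactly two neighbours and $\mathbf B(u',R)\setminus\mathbf B(u,R)$ contains no node, where $u'$ is the mirror image of $u$ in the line through these neighbours;

(c) *inner flippable* if it is flippable and $u'\in\Omega$.

A loose sensor can be moved slightly in all three models. Reflecting a flippable (resp. inner flippable) sensor gives a second solution of the full (resp. boxed) model. Reflecting any sensor with exactly two neighbours gives a second solution of the relaxed model. Hence $T_2\le R_{\rm box}\le R_{\rm full}$, and $\mathcal S_{\rm rel}(R)\ne\{s\}$ for $R<T_3$.

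### 2.2 Algorithm

The following procedure combines trilateration [2] with a mirror test of the kind used in [5,12,13].

**Algorithm TM.** Declare the anchors placed.

Step 1. For each triple of mutual neighbours, draw a triangle with the prescribed side lengths. As long as some further node has three drawn neighbours, draw it at the point determined by its distances to them. If the drawing contains three anchors, move it by the isometry taking them to their known positions, and declare its nodes placed.

Step 2. Look for an unplaced sensor that has at least two placed neighbours and for which exactly one point satisfies all its constraints with placed nodes (and lies in $\Omega$, in the boxed model). If there is one, place it at that point and repeat Step 2. Otherwise stop.

The algorithm *succeeds* if it places every sensor.

**Remark 1** (a) Step 2 tests at most two points per sensor, so $O(N^5)$ arithmetic operations, comparisons and square roots suffice.

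(b) By induction, nodes are placed at their true positions, and every solution of the model agrees with $s$ at all placed nodes. For the nodes placed in Step 1, this is true of every solution of the relaxed model.

(c) The final set of placed nodes does not depend on the order of the choices, and it grows with $R$, because the constraints become stronger.

### 2.3 Threshold results

Assumptions (A) and (B) are in force from now on, and $t\in\mathbb R$ is fixed. Set

$$c_*:=\frac{20\,\pi^{1/6}\,\Gamma(2/3)}{81\sqrt3}\approx0.2336.$$

**Theorem 1** *Let $R=R(\frac53,t)$, and let $X$ be the number of flippable sensors. Then w.h.p. the full model has exactly $2^X$ solutions, and each solution other than $s$ puts a sensor outside $\Omega$. Moreover, $X$ converges in distribution to a Poisson variable with mean $\rho c_*e^{-t/2}$, and*

$$\mathbb P\big(R_{\rm full}\le R(\tfrac53,t)\big)\to\exp\big(-\rho c_*e^{-t/2}\big).$$

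**Theorem 2** *For the boxed model,*

$$\mathbb P\big(R_{\rm box}\le R(1,t)\big)\to\exp\Big(-\rho\Big[\frac53e^{-t}+\Big(\sqrt\pi+\frac{2}{3\sqrt\pi}\Big)e^{-t/2}\Big]\Big).$$

**Theorem 3** *For both the full and the boxed model, w.h.p. Algorithm TM succeeds at every range $R$ at which the model has a unique solution.*

For comparison, the minimum-degree thresholds satisfy

$$\mathbb P(T_2\le R(1,t))\to e^{-\rho(e^{-t}+\sqrt\pi e^{-t/2})},\qquad \mathbb P(T_3\le R(3,t))\to e^{-\rho\sqrt\pi e^{-t/2}/4}.\tag{2.1}$$

Apart from the factor $\rho$, these laws are known [15, Theorem 1.1]. We rederive them below.

**Corollary 1** *One has*

$$\frac{T_3-R_{\rm full}}{T_3-T_2}\to\frac23\quad\text{in probability},\qquad\text{and}\qquad\liminf_{N\to\infty}\mathbb P(R_{\rm box}>T_2)>0.$$

**Remark 2** (a) Theorem 1 needs $m\ge3$, since reflection in a line through all the anchors preserves (1.1)–(1.2).

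(b) All these thresholds agree to first order. The results are asymptotic and give no numerical prediction for networks of a few hundred nodes.

## 3 Proofs of the threshold theorems

### 3.1 Basic facts

Fix $\gamma\ge1$ and let $R=R(\gamma,t)$. After a dilation, the range is $1$ and the nodes lie in a square $S$ of side $L:=1/R$, with density $\lambda:=NR^2$. Write $\mathbf B(u):=\mathbf B(u,1)$ and $V(u):=|\mathbf B(u)\cap S|$. Positive constants $c,C$ are independent of $N$ and may change from line to line. By (1.3),

$$I_0:=Ne^{-\pi\lambda}\sim e^{-t}(\pi\lambda)^{-\gamma},\qquad I_1:=2Le^{-\pi\lambda/2}\sim2\sqrt\pi\,e^{-t/2}(\pi\lambda)^{-(1+\gamma)/2}.\tag{3.1}$$

In particular, $\lambda(I_0+I_1)$ is bounded, and it tends to zero if $\gamma>1$.

For $j=0,1,2$, let $S_j$ consist of the points of $S$ within distance $4$ of exactly $j$ sides. Then $V\ge\pi/4$ on $S$ and $V=\pi$ on $S_0$. Within distance $4$ of a point $u\in S_1$, the square coincides with a half-plane. We take this to be the upper half-plane and write $y$ for the height of $u$. Then

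$$\tfrac\pi2+\min\{y,1\}\le V(u)\le\tfrac\pi2+2y,\qquad V(u)=\tfrac\pi2+2y+O(y^3).\tag{3.2}$$

Put $y_0:=3\lambda^{-1}\log\lambda$.

**Fact 1.** *Fix $j$, let $E\subseteq S^j$, and let $D(z)\subseteq S$, $z\in E$, have uniformly bounded areas. The expected number of $j$-tuples $z\in E$ of distinct nodes for which $D(z)$ contains no further node is*

$$(1+o(1))\,\lambda^j\int_Ee^{-\lambda|D(z)|}\,dz.$$

*Requiring $i$ specified entries to be sensors multiplies this by $\rho^i$.*

Indeed, $(1-\lambda|D|/N)^{N-j}\sim e^{-\lambda|D|}$ uniformly, because $\lambda^2/N\to0$.

**Fact 2.** *Let $0\le g\le C\lambda^2$ on $S$, and let $g_0,g_1\ge1$ depend only on $N$. If $g\sim g_0$ uniformly on $S_0$ and $g\sim g_1$ uniformly on $S_1\cap\{y\le y_0\}$, then*

$$\lambda\int_Sg\,e^{-\lambda V}\sim g_0I_0+g_1I_1.$$

Indeed, $S_2$ contributes at most $N^{-1/4+o(1)}$. By (3.2), the part $y>y_0$ of $S_1$ contributes $O(I_1/\lambda)$, while $\lambda\int_0^{y_0}e^{-\lambda(V-\pi/2)}dy\to\frac12$.

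**Fact 3.** *If $r:=\|u-v\|\le2$, the lune $\mathbf B(v)\setminus\mathbf B(u)$ has area $\int_0^r\sqrt{4-\tau^2}\,d\tau\in[\pi r/2,\,2r]$. If $u$ lies in the upper half-plane and $v$ is at least as high as $u$, then at least half of the lune lies in that half-plane.*

The lower bound on the area follows from concavity in $r$. For the second assertion, let $e:=(v-u)/r$, and choose a unit normal $e^\perp$ with nonnegative vertical component. Half of the lune lies in $u+\mathbb R_+e+\mathbb R_+e^\perp$.

**Fact 4** (Blaschke–Petkantschin formula [16, Chapter 4]). *Parametrize lines as $\{z:\langle z-u,\nu\rangle=h\}$, with $h>0$ and $\nu$ on the unit circle. Let $K$ be a planar convex body, and let $\sigma(h,\nu)$ be the length of its intersection with the line. For every measurable function $\Psi\ge0$ on lines,*

$$\iint_{K^2}\Psi(\text{line through }a,b)\,da\,db=\frac13\iint\Psi(h,\nu)\,\sigma(h,\nu)^3\,dh\,d\nu.$$

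### 3.2 Counting the reflections

Fix $u\in S$ and take $K:=\mathbf B(u)\cap S$. The mirror image of $u$ in the line $(h,\nu)$ is $u'=u+2h\nu$. Define

$$A:=|(\mathbf B(u')\setminus\mathbf B(u))\cap S|,\qquad J(u):=\frac{\lambda^2}6\iint\sigma^3e^{-\lambda A}\,dh\,d\nu.$$

By Facts 1 and 4, the expected number of flippable sensors is asymptotic to $\rho\lambda\int_SJe^{-\lambda V}$. Here a factor $\frac12$ accounts for the order of the two neighbours. Clearly $J\le C\lambda^2$. On $S_1$ we write $J=J^++J^-$ according to the sign of the vertical component $\nu_2$.

**Lemma 1** *One has $J\sim\frac23\pi\lambda$ on $S_0$. Uniformly on $S_1\cap\{y\le y_0\}$,*

$$J^+\sim\frac\lambda6\qquad\text{and}\qquad J^-\sim\kappa\lambda^{4/3},\qquad\text{where }\ \kappa:=\frac{10\pi\,\Gamma(2/3)}{81\sqrt3}.$$

*Proof.* On $S_0$, substitute $h=\eta/\lambda$. Then $\sigma\to2$, and Fact 3 gives $\lambda A\to4\eta$ and $\lambda A\ge\pi\eta$. By dominated convergence,

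$$J\sim\frac\lambda6\cdot2\pi\cdot8\cdot\frac14=\frac23\pi\lambda.$$

On $S_1$, it suffices to treat an arbitrary sequence of heights $y\le y_0$. With $e_\theta:=(\cos\theta,\sin\theta)$, one has

$$u+re_\theta\in\mathbf B(u')\iff r^2-1\le4h\big(r\langle e_\theta,\nu\rangle-h\big).\tag{3.3}$$

For $h<\frac12$, the lune therefore consists of the points with $\langle e_\theta,\nu\rangle>h$ and $1<r\le r(\theta)$, where $r(\theta)\le1+2h$ gives equality in (3.3). Such a point lies in $S$ if $\sin\theta\ge0$, and outside $S$ if $\sin\theta<-y$.

*Upward reflections.* Let $\nu=e_\psi$ with $0<\psi<\pi$, and let $h=\eta/\lambda$. Then $\sigma\to1$ unless $\psi=\pi/2$. Integration in polar coordinates gives

$$\lambda A\to2\eta\int_0^\pi\langle e_\theta,\nu\rangle_+\,d\theta=2\eta(1+\sin\psi).$$

Since $\lambda A\ge\pi\eta/2$ by Fact 3, dominated convergence yields

$$J^+\sim\frac\lambda6\int_0^\pi\frac{d\psi}{2(1+\sin\psi)}=\frac\lambda6.$$

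*Downward reflections.* By symmetry we may take $\nu=(\sin\phi,-\cos\phi)$ with $0<\phi<\pi/2$ and double the result. Write $h=\sin\beta$ and $w:=\phi-\beta$. Then $\langle e_\theta,\nu\rangle=\sin(\phi-\theta)$ and

$$J^-=\frac{\lambda^2}3\int_0^{\pi/2}\!\!\int_0^{\pi/2}\sigma^3e^{-\lambda A}\cos\beta\,d\beta\,d\phi.$$

The line has inclination $\phi$ and meets $\partial\mathbf B(u)$ at heights $y+\sin w$ and $y-\sin(\phi+\beta)$. Hence

$$\sigma\le\frac{(y+\sin w)_+}{\sin\phi},\quad\text{with equality if }y\le\sin(\phi+\beta).\tag{3.4}$$

If $w>0$ and $0\le\theta\le w$, then every $r>1$ with $r^2-1\le4h(\sin(\phi-\theta)-h)$ satisfies (3.3). Thus, for $w>0$,

$$A\ge2\sin\beta\int_\beta^\phi(\sin\psi-\sin\beta)\,d\psi\ge c\,w^2\sin\beta\cos\beta,\tag{3.5}$$

where we used $\cos\frac{\psi+\beta}2\ge\frac12\cos\beta$ for $\beta\le\psi\le\frac\pi2$. We split the integral into three regions.

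(i) $w\le2y$. By (3.4), $\sigma=0$ unless $|w|\le2y$, and $\sigma\le\min\{2,3y/\sin\phi\}$. The contribution is $O(\lambda^2y^2)=O(\log^2\lambda)$.

(ii) $w>2y$ and $\beta>\pi/4$. Here $\sigma\le Cw$. Since $\cos\beta\ge\sin w$, (3.5) gives $A\ge cw^3$. The contribution is at most $C\lambda^2\int_0^\infty w^3e^{-c\lambda w^3}dw=O(\lambda^{2/3})$.

(iii) $w>2y$ and $\beta\le\pi/4$. Substitute $(\beta,w)=\lambda^{-1/3}(\xi,\eta)$. By (3.4) and (3.5),

$$\sigma^3e^{-\lambda A}\le C\Big(\frac\eta{\xi+\eta}\Big)^3e^{-c\xi\eta^2}.\tag{3.6}$$

Fix $\xi,\eta>0$. Since $y=o(\lambda^{-1/3})$, this point eventually belongs to region (iii), and (3.4) gives $\sigma\to\eta/(\xi+\eta)$. The lune occupies the angles $\phi+\beta-\pi<\theta<w$. Its part in $S$ contains all its points with $\theta\ge0$ and, for large $N$, none with $\theta<-2y$. Consequently,

$$A=\int_0^w2h\big(r(\theta)\sin(\phi-\theta)-h\big)\,d\theta+O(y\lambda^{-2/3})=\beta w^2+o(1/\lambda),$$

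so $\lambda A\to\xi\eta^2$. The substitution $(\xi,\eta)=(\tau\zeta,(1-\tau)\zeta)$ gives

$$\int_0^\infty\!\!\int_0^\infty\Big(\frac\eta{\xi+\eta}\Big)^3e^{-\xi\eta^2}d\xi\,d\eta=\frac{\Gamma(2/3)}3\int_0^1\tau^{-2/3}(1-\tau)^{5/3}d\tau=\frac{\Gamma(2/3)}3\cdot\frac{10\pi}{9\sqrt3}=3\kappa.$$

This also shows that the bound (3.6) is integrable. By dominated convergence, region (iii) contributes $(1+o(1))\kappa\lambda^{4/3}$. □

**Lemma 2** *The expected number of sensors of each kind below is asymptotic to $\rho(g_0I_0+g_1I_1)$.*

| Kind of sensor | $g_0$ | $g_1$ |
|---|---|---|
| loose | $\pi\lambda$ | $\pi\lambda/2$ |
| at most two neighbours | $(\pi\lambda)^2/2$ | $(\pi\lambda)^2/8$ |
| flippable | $2\pi\lambda/3$ | $\kappa\lambda^{4/3}$ |
| inner flippable | $2\pi\lambda/3$ | $\lambda/3$ |

*Proof.* By Fact 1, each expectation is asymptotic to $\rho\lambda\int_Sge^{-\lambda V}$ for a function $0\le g\le C\lambda^2$. In the first three rows, $g$ equals $1+\lambda V$, $1+\lambda V+\frac12(\lambda V)^2$ and $J$, respectively. These rows follow from Fact 2 and Lemma 1.

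In the last row, $g$ is the part of $J$ on which $u'\in S$. This is all of $J$ on $S_0$. On $S_1$ it includes $J^+$, which contributes $(1+o(1))\rho\lambda I_1/6$.

It remains to count the downward reflections with $u'\in S$. For fixed $h$, the measure-preserving substitution $(y,\nu)\mapsto(y+2h\nu_2,-\nu)$ exchanges the roles of $u$ and $u'$. It preserves $\sigma$, and it preserves $V+A=|(\mathbf B(u)\cup\mathbf B(u'))\cap S|$. It maps these reflections onto the upward ones with $y+2h\nu_2\le4$, which include all those with $y\le y_0$. Hence they contribute a further $(1+o(1))\rho\lambda I_1/6$. □

### 3.3 Excluding other ambiguities

By Proposition A in the appendix, w.h.p. there is a set $\mathcal C$ of nodes, the *core*, which is placed in Step 1 and in which no outside node has three neighbours. Join two nodes outside $\mathcal C$ if their distance is at most $7$, and call the connected components *clusters*. The proposition also says that each cluster avoids $S_2$ and has diameter less than $\frac18$. By Remark 1(b), no sensor with at most two neighbours belongs to $\mathcal C$.

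**Lemma 3** (i) *If $\gamma>1$, then w.h.p. every cluster is a single node.*

(ii) *If $\gamma=1$, then w.h.p. Algorithm TM for the boxed model places all clusters with more than one node.*

*Proof.* Let $Z$ be a cluster with more than one node. Choose $u\in Z$ nearest to $\partial S$ and $v\in Z$ farthest from $u$, and put $r:=\|u-v\|$. The disjoint sets

$$D_1:=(\mathbf B(u)\setminus\mathbf B(u,r))\cap S,\qquad D_2:=(\mathbf B(v)\setminus\mathbf B(u))\cap S$$

contain only core nodes, which are neighbours of $u$ and of $v$, respectively. So each contains at most two nodes.

Call a pair of nodes $(u,v)$ *suspect* if $u\notin S_2$, $r<\frac18$, $v$ is at least as far from $\partial S$ as $u$, and each of $D_1,D_2$ contains at most two nodes. Under the first three conditions, Fact 3 gives $\pi r/4\le|D_2|\le2r$, and so

$$|D_1|+|D_2|\ge V(u)-\pi r^2+\pi r/4\ge V(u)+\pi r/8.$$

By Facts 1 and 2, the expected number of suspect pairs is at most

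$$C\lambda^2\Big(\lambda\int_Se^{-\lambda V}\Big)\Big(\lambda\int_0^{1/8}(1+\lambda r)^2e^{-\pi\lambda r/8}\,r\,dr\Big)=O\big(\lambda(I_0+I_1)\big).\tag{3.7}$$

This proves (i).

For $\gamma=1$, the bound (3.7) is $O(1)$. Each of the following additional conditions reduces it to $o(1)$.

(a) $r>\lambda^{-1/2}$, or $u\in S_1$ and $y>\lambda^{-1/2}$. This restricts one of the two integrals to a tail of relative size $o(1)$.

(b) $\mathbf B(u,r)$ contains a third node. This inserts a factor $\pi\lambda r^2$ into the last integral, which multiplies the bound by $O(1/\lambda)$.

(c) $D_1$ contains fewer than two nodes. This replaces the leading factor $\lambda^2$ by $\lambda$.

(d) $D_1$ contains two nodes $a,b$, and either one of them is farther than $1-\lambda^{-1/2}$ from $u$, or their line passes within $\lambda^{-1/4}$ of $u$. By Fact 4, such pairs $(a,b)$ have measure $O(\lambda^{-1/4})$.

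Consider now a suspect pair satisfying none of (a)–(d), and suppose that the mirror image $u'$ of $u$ in the line through $a,b$ lies in $S$. Then $\|u-u'\|\ge2\lambda^{-1/4}$. We claim that, for large $N$,

$$|(\mathbf B(u')\setminus\mathbf B(u))\cap S|\ge\tfrac\pi2\lambda^{-1/4}-2\lambda^{-1/2}\ge\lambda^{-1/4}.$$

This follows directly from Fact 3 unless $u\in S_1$ and $u'$ is lower than $u$. In that case, apply Fact 3 to the opposite lune. The two areas differ by $V(u)-V(u')$, which is at most $2y\le2\lambda^{-1/2}$ by (3.2).

By Fact 1, the expected number of such pairs for which $\mathbf B(u')\setminus\mathbf B(u)$ contains no node is therefore $O(\lambda^2(I_0+I_1)e^{-\lambda^{3/4}})=o(1)$.

Thus w.h.p. every cluster with more than one node is a pair $\{u,v\}$ with two common core neighbours $a,b$, and either $u'\notin S$ or $\mathbf B(u')\setminus\mathbf B(u)$ contains a node. Such a node is within distance $3$ of $u$, so it belongs to the core. In both cases Step 2 rejects $u'$, and $u$ is placed. Then $v$ has three placed neighbours and is placed too. □

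**Lemma 4** *Let $X$ count the sensors of one of the kinds in Lemma 2, or the sensors that are loose or inner flippable. Suppose that $\mathbb EX\to\mu\in(0,\infty)$ and that w.h.p. the counted sensors are pairwise more than $7$ apart. Then $X$ converges in distribution to a Poisson variable with mean $\mu$.*

*Proof.* Let $q:=\rho\lambda ge^{-\lambda V}$, with $g$ as in the proof of Lemma 2. Then $\int_Sq\to\mu$ and $\sup q\le C\lambda^3e^{-\pi\lambda/4}\to0$.

Let $X_j$ be the number of ordered $j$-tuples of counted sensors at mutual distances greater than $7$. Whether a sensor is counted depends only on the nodes within distance $3$ of it. Fact 1 therefore gives

$$\mathbb EX_j=(1+o(1))\int_{\|u_i-u_k\|>7\ (i\ne k)}q(u_1)\cdots q(u_j)\,du\to\mu^j.$$

A set of diameter $1$ contains at most three counted sensors, so a disc of radius $7$ contains at most $C$ of them. Hence $X_j\ge(X-Cj)_+^j$, and every moment of $X$ is bounded in $N$.

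The difference $X(X-1)\cdots(X-j+1)-X_j$ lies in $[0,X^j]$ and vanishes w.h.p. By the Cauchy–Schwarz inequality, its mean tends to zero. The factorial moments of $X$ thus converge to those of the Poisson law. □

### 3.4 Proofs of the main results

*Proof of Theorem 1.* First let $\gamma>1$ be arbitrary. By Lemmas 2 and 3(i), w.h.p. no sensor is loose or inner flippable, and every cluster is a single node. Each sensor outside the core then has exactly two neighbours, and all other nodes within distance $7$ of it are in the core.

By Remark 1(b), every element of $\mathcal S_{\rm rel}(R)$ arises from $s$ by reflecting some of these sensors. A reflection moves a sensor by at most $2$, so the nodes outside the core stay more than $3$ apart. Hence (1.2) holds exactly when every reflected sensor is flippable. The full model thus has $2^X$ solutions, and each one other than $s$ leaves the square.

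For $\gamma=\frac53$, Lemma 2 and (3.1) give

$$\mathbb EX\to2\rho\kappa\pi^{-5/6}e^{-t/2}=\rho c_*e^{-t/2}.$$

Lemma 4 yields the Poisson limit, so $\mathbb P(\mathcal S_{\rm full}(R)=\{s\})\to\exp(-\rho c_*e^{-t/2})$. Finally,

$$\{R_{\rm full}<R\}\subseteq\{\mathcal S_{\rm full}(R)=\{s\}\}\subseteq\{R_{\rm full}\le R\}.$$

Since the limit is continuous in $t$, the law of $R_{\rm full}$ follows. □

*Proof of Theorem 2.* Let $\gamma=1$, and let $X$ count the sensors that are loose or inner flippable. If $X>0$, the boxed model has a second solution.

On the event of Lemma 3(ii), only single-node clusters can remain unplaced. Step 2 places such a sensor unless it is counted by $X$. So $X=0$ implies uniqueness. Moreover, counted sensors are never placed, by Remark 1(b), and hence they are pairwise more than $7$ apart.

By Lemma 2 and (3.1),

$$\mathbb EX\sim\rho\Big[\frac53\pi\lambda I_0+\Big(\frac\pi2+\frac13\Big)\lambda I_1\Big]\to\rho\Big[\frac53e^{-t}+\Big(\sqrt\pi+\frac2{3\sqrt\pi}\Big)e^{-t/2}\Big].$$

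We conclude by Lemma 4, as in the preceding proof. □

*Proof of Theorem 3.* We return to the original scale. Let $(R_*,R_0)$ be $(R_{\rm full},R(\frac53,t))$ for the full model and $(R_{\rm box},R(1,t))$ for the boxed model. By Lemma 3 and Remark 1(c), w.h.p. the following holds at every range $R\ge R_0$: the sensors left unplaced are pairwise more than $7R_0$ apart.

Suppose that $R_0\le R\le2R_0$ and that a sensor $u$ is left unplaced. All its neighbours are placed. So either $u$ is loose, or a second point $u'$ passes the test of Step 2. In the latter case $\|u'-u\|\le4R_0$, so $u'$ is more than $3R_0>R$ from every other unplaced sensor. In both cases the model has a second solution.

Thus uniqueness implies success on $[R_0,2R_0]$. If also $R_0<R_*<2R_0$, monotonicity extends this implication to all $R$. By Theorems 1 and 2, the limiting probability of $R_0<R_*<2R_0$ tends to one as $t\to-\infty$. □

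*Proof of (2.1) and Corollary 1.* Apply Lemmas 2 and 4 to the loose sensors at $\gamma=1$ and to the sensors with at most two neighbours at $\gamma=3$. The separation hypothesis holds by Lemma 3 and Remark 1(b). This gives (2.1).

For $R=T_2,\ R_{\rm full},\ T_3$, the quotient $(\pi NR^2-\log N)/\log\log N$ therefore tends in probability to $1,\ \frac53,\ 3$, respectively. Hence $(T_3^2-R_{\rm full}^2)/(T_3^2-T_2^2)\to\frac23$. The ratios of the three ranges tend to one, so the first assertion follows.

For the second, note that

$$\mathbb P(R_{\rm box}>T_2)\ge\mathbb P(T_2\le R(1,0))-\mathbb P(R_{\rm box}\le R(1,0)).$$

The right-hand side has a positive limit by (2.1) and Theorem 2. □

## 4 Application to the linearized proximal algorithm

In [7], the full model is solved by minimizing over the sensor positions the function

$$f(x):=\frac12\sum_{i<j,\ d_{ij}\le R}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2+\frac12\sum_{i<j,\ d_{ij}>R}\big(R^2-\|x_i-x_j\|^2\big)_+^2.$$

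We use the following case of [7, Theorem 2 and Remark 4(a)]. Suppose that $f(\bar x)=0$ and that $f(x)\ge\eta\|x-\bar x\|^2$ near $\bar x$ for some $\eta>0$. Then Algorithm ALP of [7], with stepsize exponent $\alpha=1$, converges quadratically to $\bar x$ from every sufficiently close initial point. We call a zero of $f$ with this convergence property *attracting*.

**Corollary 2** *Let $R=R(\gamma,t)$ with $\gamma>1$. Then w.h.p. the zeros of $f$ are exactly the points of $\mathcal S_{\rm full}(R)$, and all of them are attracting. The probability that there is an attracting zero other than $s$ tends to $1$ if $\gamma<\frac53$, to $1-\exp(-\rho c_*e^{-t/2})$ if $\gamma=\frac53$, and to $0$ if $\gamma>\frac53$.*

*Proof.* Work on the event used in the proof of Theorem 1. A zero $\bar x$ of $f$ lies in $\mathcal S_{\rm rel}(R)$, so it arises by reflecting sensors outside the core. Almost surely no mirror image is at distance exactly $R$ from another node. Hence $\bar x$ satisfies the strict inequalities (1.2).

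We show that the Jacobian of the squared equations (1.1) at $\bar x$ is injective. Let $\dot x$ vanish at the anchors and satisfy $\langle\bar x_i-\bar x_j,\dot x_i-\dot x_j\rangle=0$ for all pairs of neighbours. On the triangle from which the core is drawn, $\dot x$ agrees with an infinitesimal rigid motion. The velocity of a node is determined by those of two neighbours not collinear with it, so this agreement extends to the core. The motion vanishes at three anchors and is therefore zero. The same observation gives $\dot x=0$ at the remaining sensors.

Thus $f$ grows quadratically at $\bar x$, and $\bar x$ is attracting. The three limits follow from Theorem 1 and the monotonicity of $\mathcal S_{\rm full}$. □

For $1<\gamma<\frac53$, then, neither a vanishing residual nor quadratic convergence certifies that the true network has been found. By Theorem 2, appending the $4n$ linear inequalities $x_i\in\Omega$ to the convex inclusion removes all false zeros w.h.p.

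## Appendix

We use the scaling of section 3.1.

**Proposition A.** *Let $\gamma\ge1$. W.h.p. there is a set $\mathcal C$ of nodes with the following properties.*

(i) *$\mathcal C$ is the set drawn in Step 1 from some triple of mutual neighbours, and it contains three anchors. In particular, no node outside $\mathcal C$ has three neighbours in $\mathcal C$.*

(ii) *Every cluster avoids $S_2$ and has diameter less than $\frac18$.*

*Proof.* Divide $S$ into equal square *cells* with side in $[8,9]$. Divide each cell into $18000^2$ square *tiles*, whose side $\varepsilon$ then lies in $[\frac1{2250},\frac1{2000}]$. A tile is *poor* if it contains at most two nodes. Put $\delta:=\frac1{12}$ and $M:=4\cdot2250^2$. A *window* is a square block of $(2M+3)^2$ cells.

A given bounded collection of tiles of total area $a$ is entirely poor with probability at most $C\lambda^Ce^{-\lambda a}=N^{-a/\pi+o(1)}$. There are $O(N)$ windows, of which $O(\sqrt N)$ touch $\partial S$ and four contain a corner. By a union bound, w.h.p. the poor tiles of each window have total area

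$$\begin{cases}<\pi+\delta/4&\text{in all cases},\\<\pi/2+\delta/4&\text{if the window touches }\partial S,\\0&\text{if the window contains a corner.}\end{cases}\tag{A.1}$$

Assume (A.1). Each window then has at most $M$ poor tiles.

*The core.* A *street* is a row or column of cells of a window that contains no poor tile. Any $M+1$ rows of a window include a street, and so do any $M+1$ columns. Hence the streets of one window form a connected set, and two windows differing by a shift of one cell share a street. The union $U$ of all streets is therefore connected through tiles sharing a side.

Nodes in the same tile or in adjacent tiles are neighbours. Starting Step 1 from three nodes in one tile of $U$, we thus draw a set $\mathcal C$ containing all nodes of $U$.

Given the position of an anchor, a fixed window containing it has a poor tile with probability $O(\lambda^2e^{-\lambda\varepsilon^2})=o(1)$. So w.h.p. three specified anchors lie in $U$. This proves (i).

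*Confining a cluster.* Let $Z$ be a cluster, and take a cell containing one of its nodes. Choose a window containing every cell whose row and column indices differ from those of this cell by at most $M+1$. In each of the four directions, we meet a street of this window or a side of $S$ within $M+1$ steps. These streets and sides enclose a rectangle.

Streets have width at least $8$ and contain only core nodes, so $Z$ lies in this rectangle. The sets $\mathbf B(z)\cap S$, $z\in Z$, lie in the window. If $Z$ comes within distance $4$ of a side of $S$, then the window touches that side. This cannot happen for two sides, because the window would then contain a corner and lie in $U$ by (A.1). In particular, $Z$ avoids $S_2$.

*The diameter.* Let $\Pi$ be the smallest axis-parallel rectangle containing $Z$, with width $w_1$ and height $w_2$. A tile contained in $\mathbf B(z)\setminus\Pi$, for some $z\in Z$, holds only core neighbours of $z$, and so it is poor. Suppose that $\max\{w_1,w_2\}\ge\delta$. We choose convex pieces as follows.

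- Suppose that $Z$ is farther than $4$ from $\partial S$; by symmetry, let $w_1\ge\delta$. Take the left unit half-disc about a leftmost node of $Z$ and the right unit half-disc about a rightmost node. Add a rectangle of width $\delta$ and height $\frac12$ whose base lies in the top side of $\Pi$ and contains a highest node. The total area is $\pi+\delta/2$.
- Suppose that $Z$ comes within distance $4$ of a side of $S$, say the bottom, and that $w_1\ge\delta$. Take the upper halves of those two half-discs and the same rectangle. The total area is $\pi/2+\delta/2$.
- Suppose that $Z$ comes within distance $4$ of the bottom and that $w_1<\delta\le w_2$. Take the upper unit half-disc about a highest node, and a rectangle of width $\frac12$ and height $\delta$ attached to the uppermost part of the right side of $\Pi$. The total area is again $\pi/2+\delta/2$.

In each case the interiors of the pieces are disjoint from one another and from $\Pi$, and each piece lies in $\mathbf B(z)\cap S$ for some $z\in Z$. There are at most three pieces, each of perimeter less than $6$. The tiles contained in their interiors therefore cover all but at most $18\sqrt2\,\varepsilon<\delta/4$ of their area. These tiles are poor, which contradicts (A.1).

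Hence $w_1,w_2<\delta$, and the diameter of $Z$ is less than $\sqrt2\,\delta<\frac18$. □
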